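# The Price of (Group) Barriers: Exact Trade-offs Between Waiting and Mixing in Parallel Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel training replaces the global allreduce by group averaging partly in order to wait less for slow processes. We determine how much waiting a given quality of averaging requires. Suppose that iteration times are i.i.d. with log-moment generating function $\Lambda$, that messages are free, and that doubly stochastic averaging must shrink disagreement at exponential rate $h$ per iteration. As the number of processes grows with $h$ fixed, the least achievable time per iteration tends to

$$\inf_{\gamma>0}\frac{\Lambda(\gamma)+h}{\gamma},\qquad \inf_{\gamma>0}\frac{\max\{\Lambda(\gamma),\,h+2\Lambda(\gamma/2)\}}{\gamma},\qquad \inf_{\gamma>0}\frac{\max\{\Lambda(\gamma),\,h\}}{\gamma}$$

for blocking schedules chosen in advance, blocking schedules that react to delays, and wait-avoiding protocols, respectively. The first value is attained by periodic allreduce and, when $h=\ln S$, by butterfly groups of size $S$. Thus no topology chosen in advance asymptotically waits less than a global barrier with the same mixing rate. For power-law iteration times and fixed $S$, the blocking butterfly is asymptotically optimal even among wait-avoiding protocols that deliver every update to every process as quickly.

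## 1 Introduction

In data-parallel training, each of $P$ processes alternates between computing an update and averaging with others. Iteration times vary because of system noise and uneven inputs, and every blocking exchange passes delays on to other processes [8], [9]. Sparse communication is a common remedy [3].

Wait-Avoiding Group Model Averaging (WAGMA) SGD, introduced by Li et al. [1], combines three mechanisms. It averages within groups that rotate along a butterfly, lets the fastest process trigger an exchange, and bounds staleness by a periodic global barrier. Its design rests on the hope that groups can spread updates quickly while avoiding the waiting caused by an allreduce. Its analysis counts iterations, and its throughput is measured experimentally.

These two goals compete, since the links that spread updates also spread delays. In this paper we find the exact trade-off. We fix the rate at which averaging must contract disagreement and minimize the time per iteration over all protocols, with arbitrary group sizes and time-varying topologies. Throughout, iteration times are i.i.d., messages take no time, and averaging weights are doubly stochastic.

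We prove the following.

- **Schedules chosen in advance.** At fixed mixing rate $h$ and as $P\to\infty$, every blocking schedule costs at least the speed of a branching random walk with growth rate $h$. The butterfly and the periodic global barrier both attain this bound. The underlying inequality holds for every finite $P$.
- **Schedules that react to delays.** In the same limit we find the optimal cost of adaptive blocking schedules, and attain it with a new tiered grouping strategy. For light-tailed runtimes and small $h$, adaptivity reduces the overhead by a factor that tends to $\sqrt2$.
- **Wait avoidance.** We also find the limiting optimal cost when stale models are allowed. For light-tailed runtimes and small $h$, the overhead drops from order $\sqrt h$ to order $h$.
- **Large groups and heavy tails.** For runtimes with a log-concave tail, the butterfly with $S=\sqrt P$ used in [1] is asymptotically optimal among equally well mixing schedules chosen in advance. For power-law runtimes and fixed $S$, it is asymptotically optimal among all protocols with the same global delivery time.

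## 2 Background and Related Work

Analyses of decentralized SGD control the disagreement $\Gamma=\sum_i\|W^i-\bar W\|^2$ between the local models $W^i$ [1]. A standard hypothesis is that averaging contracts $\Gamma$ over a window of iterations [2]. We call the guaranteed exponent per iteration the *mixing rate*, and define it in Section 4.2. For our purposes, protocols differ in their answers to three questions.

**Q1. How fast do updates mix?** Frequent averaging in small groups and rare averaging in large groups can give the same rate. Some sparse schedules compute the exact average in logarithmically many steps [16].

**Q2. When are the groups chosen?** An *oblivious* schedule is independent of the runtimes. An *adaptive* schedule may use them, for example by grouping processes in order of arrival [10].

**Q3. Must a process wait for its partners?** In a *blocking* protocol, a process averages models from its current iteration and waits until they are ready. A *wait-avoiding* protocol may use other versions [1], [11].

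**Table 1.** Examples of protocols and their mixing rates.

| Protocol | Class | Mixing rate |
|---|---|---|
| Allreduce every $\tau$ iterations | oblivious, blocking | $(\ln P)/\tau$ |
| Fixed gossip matrix with second singular value $\lambda\ge P^{-1/2}$ | oblivious, blocking | $2\ln(1/\lambda)$ |
| Butterfly groups of size $S$ | oblivious, blocking | $\ln S$ |
| Tiered grouping (this paper) | adaptive, blocking | any fixed $h$, for large $P$ |
| Sliding barrier with lag $\tau$ | wait-avoiding | $(\ln P)/\tau$ |

### 2.1 Stragglers at Scale

The closest earlier results bound the cost of a given synchronization graph. Rajsbaum and Sidi [5] and Chang and Nelson [4] give bounds in terms of degrees, and Lipman and Stout [6] analyze particular local patterns. Counting paths gives an upper bound equal to the Hammersley–Kingman–Biggins speed of a branching random walk [7]. Our upper bounds for oblivious schedules with light tails are instances of this known argument.

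Optimal wall-clock oracle complexities are known in several models of worker speeds [13], [14], and synchronous methods are nearly optimal in some of them [15]. Those results hold up to constant or logarithmic factors, which is the size of the effect that we determine here for light tails.

### 2.2 Discussion

Degrees do not describe the trade-off. A ring has a constant overhead and hardly mixes, while a rare allreduce has huge degree and little overhead. Fast mixing also does not make the dependency graph resemble a tree, since paths can merge repeatedly and mixing can occur in bursts. The main task is therefore to prove sharp lower bounds from the mixing guarantee alone. We know of no earlier bounds of this kind.

## 3 Group Communication With and Without Waiting

We first describe the protocols that attain our bounds. In each, an iteration starts as early as the protocol permits.

### 3.1 Periodic Allreduce and the Butterfly

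Periodic allreduce averages all models after every $\tau$-th iteration. For the butterfly, let $P=S^\tau$ and write process numbers in base $S$. After iteration $t$, processes that differ only in digit $t\bmod\tau$ form a group and average their models. This is the dynamic grouping of [1] for $P$ a power of $S$, run with blocking collectives. In both protocols, any $\tau$ consecutive averaging steps compute the exact mean.

### 3.2 Tiered Grouping Strategy

Algorithm 1 maintains tiers $0,\dots,K$ of roughly geometrically decreasing sizes. Higher tiers are allowed to run later, so a slow process can be moved to a tier where it delays few others. The number of processes moving between any two tiers is fixed. The runtimes decide only which processes move, so the mixing guarantee holds in every execution.

**Algorithm 1: Tiered grouping**

*Input:* a round length $\ell$, tier sizes $n_0,\dots,n_K$, and for each tier $k$ a list of $n_k$ destinations. Across all lists, tier $j$ appears $n_j$ times.

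Starting from any partition with these sizes, each process repeats:

1. Run $\ell$ local iterations.
2. If it is the $r$-th member of its tier to finish, join the $r$-th destination on that tier's list. Break ties by process number.
3. Wait until the new tier is full, and average within it.

The parameters are specified in Section 4.4.

### 3.3 Sliding Barrier

Each process contributes each update to a non-blocking allreduce. It may start iteration $t+\tau$ once it has finished its previous iteration and everyone has finished iteration $t$. It then replaces its own update from iteration $t$ by the global average of those updates. This is the timing rule of stale synchronous execution [11], with the correction used in delayed gradient averaging [12].

## 4 The Cost of Mixing

### 4.1 Protocol Modelling

Write $(i,t)$ for iteration $t\ge1$ of process $i$. It starts at time $s_{i,t}\ge0$ and lasts $X_{i,t}$, and $s_{i,t+1}\ge s_{i,t}+X_{i,t}$.

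A protocol starts iterations one at a time, in nondecreasing order of start time and after the iterations they depend on. It eventually starts all of them. Its decisions may depend on private randomness and on the runtimes of iterations already started. (The protocols of Section 3 use only completed runtimes.) Its *cost* is

$$\operatorname{cost}=\limsup_{T\to\infty}\frac{\mathbb E H_T}{T},\qquad H_T=\max_i\,(s_{i,T}+X_{i,T}).$$

Every local model is the initial model plus a linear combination of updates. For a window length $\tau$, let $M_t(j,i)$ be the coefficient of the update from $(i,t)$ in the model used by $(j,t+\tau)$. An update cannot be used before it exists, so

$$M_t(j,i)>0\quad\Longrightarrow\quad s_{j,t+\tau}\ge s_{i,t}+X_{i,t}.\tag{1}$$

We consider three nested classes.

- The **wait-avoiding** class contains all protocols.
- In an **adaptive blocking** protocol, $(j,t+1)$ starts from the average of the models produced in iteration $t$, with weights $A_t(j,\cdot)$. It waits for every $(i,t)$ with $A_t(j,i)>0$. The matrix $A_t$ is doubly stochastic, and its row $j$ is fixed before $X_{j,t+1}$ is revealed. Here $M_t=A_{t+\tau-1}\cdots A_t$.
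- In an **oblivious blocking** protocol, the sequence $(A_t)$ is moreover independent of the runtimes.

### 4.2 Setup and Analytic Assumptions

**Assumption 1.** The runtimes $X_{i,t}$ are independent copies of a variable $X\ge0$ with mean $\mu\in(0,\infty)$.

Let $J$ be the $P\times P$ matrix with all entries $1/P$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Definition.** A protocol has *mixing rate* $h>0$ if, for some integer $1\le\tau\le(\ln P)/h$, almost surely every $M_t$ is doubly stochastic and satisfies

$$\|M_t-J\|^2\le e^{-h\tau}.\tag{2}$$

For a blocking protocol, (2) says that the averaging steps in each window contract $\Gamma$ by $e^{-h\tau}$. The restriction on $\tau$ credits an exact average with a factor $1/P$, which is its variance reduction. Without it, arbitrarily rare allreduces would have every rate.

Let $R_k$ be a sum of $k$ independent runtimes, and put

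$$\Lambda(\gamma)=\ln\mathbb Ee^{\gamma X},\qquad I(a)=\sup_{\gamma\ge0}\,(\gamma a-\Lambda(\gamma)).$$

Both may be infinite. The function $I$ is convex and nonnegative, with $I(0)=0$. Convex duality gives $\Lambda(\gamma)=\sup_{a\ge0}(\gamma a-I(a))$ for $\gamma>0$. We use Cramér's theorem in the following form [17]: if $I(a)<\infty$, then

$$\Pr(R_k\ge ak)=e^{-kI(a)+o(k)}.\tag{3}$$

### 4.3 Main Result

**Theorem 4.1.** *Under Assumption 1, fix $h>0$. As $P\to\infty$, the infimum of the cost over protocols with mixing rate $h$ tends to*

$$\begin{aligned}
v_{\rm obl}(h)&=\inf_{\gamma>0}\frac{\Lambda(\gamma)+h}{\gamma}&&\text{for oblivious blocking protocols,}\\
v_{\rm ad}(h)&=\inf_{\gamma>0}\frac{\max\{\Lambda(\gamma),\,h+2\Lambda(\gamma/2)\}}{\gamma}&&\text{for adaptive blocking protocols,}\\
v_{\rm wa}(h)&=\inf_{\gamma>0}\frac{\max\{\Lambda(\gamma),\,h\}}{\gamma}&&\text{for wait-avoiding protocols.}
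\end{aligned}$$

*These limits are attained by periodic allreduce, tiered grouping and the sliding barrier, respectively. For fixed $S\ge2$, the cost of the butterfly tends to $v_{\rm obl}(\ln S)$.*

All three values are finite if $X$ has an exponential moment, and infinite otherwise. Communication delays can only postpone iterations, so the lower bounds also hold in their presence.

The first lower bound follows from a finite inequality with a weaker hypothesis. It requires only that a window reduce the variance of independent noise by a factor $N$ on average, in the spirit of the effective number of neighbors of [22]. In particular, it covers randomly drawn groups.

**Theorem 4.2.** *Under Assumption 1, consider an oblivious blocking protocol and a window length $\tau$ such that $\mathbb E\|M_t\|_F^2\le P/N$ for all $t$. Let $\ell\ge1$ be an integer and $a\ge0$. Put $p=\Pr(R_\ell\ge a\ell)$ and $m=\lceil(\tau-1)/\ell\rceil$. If $p>0$, then*

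$$\operatorname{cost}\ \ge\ a\left(1-2\,(Np^{m+1})^{-1/3}\right).$$

### 4.4 Proof

**Preliminaries:** In the lower bounds for Theorem 4.1 we may assume $\tau\ge(\ln P)/(2h)$, so that $\tau\to\infty$. Indeed, replace $\tau$ by its largest multiple $r\tau\le(\ln P)/h$, and replace $M_t$ by $M_{t+(r-1)\tau}\cdots M_{t+\tau}M_t$. Property (1) is preserved by transitivity. Property (2) is preserved because $AB-J=(A-J)(B-J)$ for doubly stochastic $A$ and $B$. For a blocking protocol, the new matrix is the product over the longer window.

Each column of $M_t-J$ is orthogonal to the all-ones vector. Hence

$$\|M_te_i\|^2\le 1/P+e^{-h\tau}\le2e^{-h\tau}.\tag{4}$$

We will use the three formulas in dual form.

**Lemma 4.3.** *Let $w>0$.*

1. *If $w<v_{\rm obl}(h)$, there is $a>w$ with $I(a)<h$.*
2. *If $w<v_{\rm ad}(h)$, there are $a,b,\kappa\ge0$ with $I(a),I(b)<\infty$ such that*
$$2I(a)+\kappa I(b)<h,\qquad a+\kappa b>(1+\kappa)w.\tag{5}$$
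3. *If $w<v_{\rm wa}(h)$, then (5) can be satisfied with $a=0$.*

*Proof.* Let $a,b\ge0$ range over values where $I$ is finite. In case 1, let $\mathcal C\subset\mathbb R^2$ be the convex hull of the points $(a-w,\,h-I(a))$. In case 2, use the points $(a-w,\,h-2I(a))$ together with the points $(b-w,\,-I(b))$. In case 3, use the points of case 2 with $a$ restricted to $0$.

Suppose that $\mathcal C$ misses the open positive quadrant. Then some nonzero $(\alpha_1,\alpha_2)\ge0$ satisfies $\alpha_1x+\alpha_2y\le0$ on $\mathcal C$. Since $(-w,h)\in\mathcal C$, we have $\alpha_1>0$.

If $\alpha_2>0$, put $\gamma=\alpha_1/\alpha_2$ and take suprema over $a$ and $b$. By duality, the numerator of the relevant formula is at most $\gamma w$, a contradiction. If $\alpha_2=0$, then $I$ is infinite above $w$, so $\Lambda(\gamma)\le\gamma w$ for all $\gamma>0$. Letting $\gamma\to\infty$ shows that all three formulas are at most $w$, again a contradiction.

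Thus $\mathcal C$ meets the quadrant. By convexity of $I$, one point from each family suffices in the convex combination. This proves case 1. In cases 2 and 3, the first family has weight $\lambda>0$, since the second coordinate is positive. Take $\kappa=(1-\lambda)/\lambda$. ∎

**Oblivious Lower Bound:** We plant a slow path along a random walk that follows the averaging weights. Past runtimes reveal too little to locate the walk, because it mixes faster than it leaks information. The next runtimes therefore look almost ordinary, which lets us transfer the slow path to an ordinary execution.

*Proof of Theorem 4.2.* Condition on the matrices $A_t$. Let $V_1$ be a uniformly random process, and let $\Pr(V_{t+1}=j\mid V_t=i)=A_t(j,i)$. Every $V_t$ is uniform. In every execution, $H_T$ is at least the sum of the runtimes along any possible trajectory of length $T$.

*Step 1: planting.* Divide the iterations into blocks of length $\ell$. Let $\mathbb Q$ be the law of a $P\times\ell$ array of independent runtimes. For a path segment $\omega$ through a block, define the density

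$$\varphi_\omega=p^{-1}\,\mathbf 1\{\text{the sum along }\omega\text{ is at least }a\ell\}.$$

Given the walk, draw independent arrays $Y_1,Y_2,\dots$, where $Y_k$ has density $\varphi_\omega$ with respect to $\mathbb Q$ and $\omega$ is the walk's segment in block $k$.

Given $Y_{<k}$, the array $Y_k$ has density $Z=\sum_\omega\nu(\omega)\varphi_\omega$, where $\nu$ is the conditional law of that segment. Let $\delta_k=\int(1-Z)_+\,d\mathbb Q$ be its total variation distance from $\mathbb Q$.

*Step 2: the walk cannot be located.* Fix $k\ge m+2$. Put $t=(k-1)\ell+1$ and $t_0=(k-m-1)\ell$, so that $1\le t_0\le t-\tau$. The transition matrix $G=A_{t-1}\cdots A_{t_0}$ satisfies $\|G\|_F\le\|M_{t-\tau}\|_F$. For $\beta>0$, let $\mathcal G$ be the event $G(V_t,V_{t_0})\le\beta$. Since $\mathbb E\,G(V_t,V_{t_0})=\|G\|_F^2/P$, Markov's inequality gives

$$\Pr(\mathcal G^c)\le\frac{\|M_{t-\tau}\|_F^2}{\beta P}.\tag{6}$$

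Define $\rho(j)=\Pr(V_t=j,\ \mathcal G\mid Y_{<k})$, choosing a version with total mass at most one everywhere. Then $\mathbb E\|\rho\|^2=\mathbb E[\rho(V_t)\mathbf 1_{\mathcal G}]$.

Consider a second joint law in which $Y_{k-m},\dots,Y_{k-1}$ are drawn from $\mathbb Q$ independently of everything else. On the walk and $Y_{<k}$, the planted law has density at most $p^{-m}$ with respect to the second law. Under the second law, $Y_{<k}$ depends on the walk only up to time $t_0$. So, given $Y_{<k}$ and $V_{t_0}$, the position $V_t$ has distribution $G(\cdot,V_{t_0})$. Keeping the same function $\rho$ of $Y_{<k}$, the conditional mean of $\rho(V_t)\mathbf 1_{\mathcal G}$ is then at most $\beta\sum_j\rho(j)\le\beta$. Under the planted law, therefore,

$$\mathbb E\|\rho\|^2\le\beta p^{-m}.\tag{7}$$

*Step 3: the next block looks ordinary.* Let $\nu'(\omega)$ be the probability, given $Y_{<k}$, that the segment is $\omega$ and $\mathcal G$ holds. Put $Z'=\sum_\omega\nu'(\omega)\varphi_\omega\le Z$. By the Markov property, the marginal of $\nu'$ at iteration $t+r$ is $A_{t+r-1}\cdots A_t\rho$. Its norm is at most $\|\rho\|$.

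If two segments share $r$ cells, then

$$\operatorname{Cov}_{\mathbb Q}(\varphi_\omega,\varphi_{\omega'})\le\frac r\ell\operatorname{Var}_{\mathbb Q}\varphi_\omega\le\frac r{\ell p}.$$

To see this, apply Hoeffding's decomposition [18] to the symmetric function $\varphi_\omega$ of $\ell$ variables. The covariance equals $\sum_{d\ge1}\binom rd\zeta_d$ for some $\zeta_d\ge0$, the variance is the same sum with $r=\ell$, and $\binom rd\le\frac r\ell\binom\ell d$.

Summing over pairs of segments gives $\operatorname{Var}_{\mathbb Q}Z'\le\|\rho\|^2/p$. The $\mathbb Q$-mean of $Z'$ is $\Pr(\mathcal G\mid Y_{<k})$, so

$$\delta_k\le\Pr(\mathcal G^c\mid Y_{<k})+\|\rho\|/\sqrt p.$$

Apply (6) and (7), and average over the matrices. With $\eta=(Np^{m+1})^{-1/3}$ and $\beta=1/(\eta N)$, we obtain

$$\mathbb E\delta_k\le\frac1{\beta N}+\sqrt{\beta p^{-m-1}}=2\eta.$$

*Step 4: coupling.* For each block, using fresh randomness, set $\tilde Y_k=Y_k$ with probability $\min\{1,1/Z(Y_k)\}$. Otherwise draw $\tilde Y_k$ from the density $(1-Z)_+/\delta_k$. Given the matrices, $Y_{<k}$ and $\tilde Y_{<k}$, a replacement has probability $\delta_k$, and $\tilde Y_k$ has density $\min\{Z,1\}+(1-Z)_+=1$.

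Thus the arrays $\tilde Y_k$ have exactly the law of the true runtimes. In each block that is kept, the walk collects at least $a\ell$. In the others it collects at least zero. Hence $\mathbb EH_{k\ell}\ge(k-m-1)\,a\ell\,(1-2\eta)$ for $k\ge m+2$, and the theorem follows. ∎

For the first lower bound of Theorem 4.1, take $w<v_{\rm obl}(h)$ and $a$ from Lemma 4.3. By (3), there are a fixed $\ell$ and $h'<h$ with $p\ge e^{-h'\ell}$. By (4), we may take $N=e^{h\tau}/2$. Since $m+1\le\tau/\ell+2$,

$$Np^{m+1}\ge\tfrac12p^2e^{(h-h')\tau}\longrightarrow\infty.$$

The cost therefore exceeds $w$ for large $P$.

**Adaptive and Wait-Avoiding Lower Bounds:** An adaptive schedule can react to a planted path, so we now track order statistics. Let $\mathcal L_t(n)$ be the last $n$ processes to start iteration $t$, and let $q_t(n)$ be the earliest of their start times. Equivalently, $q_t(n)$ is the $n$-th largest of the $s_{i,t}$. It is nondecreasing in $t$.

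We alternate two effects. Mixing turns a small late set into a large one, and fresh randomness makes a small part of a large late set even later.

**Lemma 4.4 (selection).** *Consider any protocol. Let $1\le n\le n'\le P$, $k\ge0$ and $p'=\Pr(R_k\ge bk)$. If $n'p'\ge2n$, then with probability at least $1-4/(n'p')$,*

$$q_{t+k}(n)\ge q_t(n')+bk.$$

*Proof.* The set $\mathcal L_t(n')$ is determined as soon as $P-n'$ processes have started iteration $t$. At that point, the runtimes of its members from iteration $t$ onward are unrevealed, and so are still i.i.d. The number of members whose next $k$ runtimes sum to at least $bk$ is binomial with mean $n'p'$. By Chebyshev's inequality, it is at least $n$ with the stated probability. ∎

**Lemma 4.5 (spreading).** *Consider an adaptive blocking protocol with mixing rate $h$ and window $\tau$. Let $p=\Pr(R_\tau\ge a\tau)>0$, let $1/p\le n\le P$, and put $n'=\lceil pe^{h\tau}/16\rceil$. With probability at least $1-4\tau/(np)$,*

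$$q_{t+\tau}(n')\ge q_t(n)+a\tau.$$

*Proof.* Given the execution, start a walk uniformly in $\mathcal L_t(n)$ and move it by $A_t,\dots,A_{t+\tau-1}$. Let $\Phi$ be the probability, over the walk only, that its $\tau$ runtimes sum to at least $a\tau$. We first show that $\Phi$ concentrates around $p$, whatever the protocol does.

Let $m_{i,r}(dx)$ be the probability that the walk is at $(i,t+r)$ and has collected a total in $dx$ before that iteration. The rows of each averaging matrix sum to one, so every $m_{i,r}$ has mass at most $1/n$. Define

$$\psi_r(x)=\Pr(x+R_{\tau-r}\ge a\tau),\qquad\Phi_r=\sum_i\int\psi_r\,dm_{i,r}.$$

Then $\Phi_0=p$ and $\Phi_\tau=\Phi$. The columns also sum to one, so $\Phi_{r+1}-\Phi_r=\sum_i\xi_{i,r}$, where

$$\xi_{i,r}=\int\big[\psi_{r+1}(x+X_{i,t+r})-\psi_r(x)\big]\,m_{i,r}(dx).$$

The measure $m_{i,r}$ is known before $X_{i,t+r}$ is revealed. For $r=0$, membership in $\mathcal L_t(n)$ depends only on how many processes started iteration $t$ earlier. For $r>0$, the measure is determined by row $i$ of $A_{t+r-1}$ and by the measures and runtimes of the iterations that $(i,t+r)$ waits for.

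Listed in the order in which the protocol starts iterations, the $\xi_{i,r}$ are therefore martingale differences. The variable $\int\psi_{r+1}(x+X_{i,t+r})\,m_{i,r}(dx)$ lies in $[0,1/n]$, so

$$\mathbb E\xi_{i,r}^2\le\frac1n\,\mathbb E\int\psi_r\,dm_{i,r}.$$

It follows that $\mathbb E\Phi_r=p$ for all $r$, and that $\operatorname{Var}\Phi\le\tau p/n$. Thus $\Phi\ge p/2$ with the stated probability.

Now let $\mathcal B=\{j:s_{j,t+\tau}\ge q_t(n)+a\tau\}$. Every walk counted by $\Phi$ ends in $\mathcal B$. When $\Phi\ge p/2$, (2) gives

$$\frac p2\le\frac1n\mathbf 1_{\mathcal B}^{\top}M_t\mathbf 1_{\mathcal L_t(n)}\le\frac{|\mathcal B|}P+e^{-h\tau/2}\sqrt{\frac{|\mathcal B|}n}.$$

Hence $|\mathcal B|\ge\min\{pP/4,\ np^2e^{h\tau}/16\}\ge pe^{h\tau}/16$, using $P\ge e^{h\tau}$ and $np\ge1$. ∎

Take $w<v_{\rm ad}(h)$ and $a,b,\kappa$ satisfying (5). Set $k=\lceil\kappa\tau\rceil$ and $n=\lceil\tau^2/p\rceil$, with $p,p',n'$ as in the two lemmas. By (3), $n\le P$ for large $P$, and

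$$n'p'/n\ge\exp\big((h-2I(a)-\kappa I(b))\tau-o(\tau)\big)\longrightarrow\infty.$$

Apply spreading at iteration $t$ and selection at iteration $t+\tau$. When either fails, $q_{t+\tau+k}(n)\ge q_t(n)$ still holds. Uniformly in $t$ and in the protocol,

$$\mathbb E\big[q_{t+\tau+k}(n)-q_t(n)\big]\ge(1-o(1))(a\tau+bk).\tag{8}$$

Summing (8) and using $H_T\ge q_T(n)$ shows that the cost is at least $(a+\kappa b)/(1+\kappa)-o(1)$. This exceeds $w$ for large $P$.

For a wait-avoiding protocol, take $w<v_{\rm wa}(h)$ and use (5) with $a=0$. By (4) and Cauchy–Schwarz, every column of $M_t$ has at least $n'=\lceil e^{h\tau}/2\rceil$ positive entries. Applying (1) to the last process to start iteration $t$ gives $q_{t+\tau}(n')\ge q_t(1)$. Since $n'p'\to\infty$, selection with $n=1$ yields (8) again. This completes the lower bounds.

**Oblivious and Wait-Avoiding Upper Bounds:** Fix $\gamma>0$ with $\Lambda(\gamma)<\infty$. If there is no such $\gamma$, there is nothing to prove. We use the inequality $\mathbb E\max_jU_j\le\gamma^{-1}\ln\sum_j\mathbb Ee^{\gamma U_j}$.

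For the butterfly, $H_T$ is a maximum over $PS^{T-1}$ paths. Therefore

$$\operatorname{cost}\le\frac{\Lambda(\gamma)+\ln S}\gamma.\tag{9}$$

Periodic allreduce with $\tau=\lfloor(\ln P)/h\rfloor$ has $M_t=J$. Its cost is at most $(\Lambda(\gamma)+(\ln P)/\tau)/\gamma$, which tends to $(\Lambda(\gamma)+h)/\gamma$.

The sliding barrier with the same $\tau$ also has $M_t=J$. Here $H_T$ is a maximum over paths that either advance one iteration on the same process or jump $\tau$ iterations to any process. A path with $r\le T/\tau$ jumps contains $T-r(\tau-1)$ runtimes, and there are at most $\binom TrP^{r+1}$ such paths. Put $g=\max\{\Lambda(\gamma),h\}$. Since $P\le e^{2h}e^{h(\tau-1)}$,

$$\mathbb Ee^{\gamma H_T}\le Pe^{gT}\sum_{r\le T/\tau}\binom Tre^{2hr}\le Pe^{gT}\big(e^{2h+1}\tau\big)^{T/\tau}.$$

The cost is at most $g/\gamma+o(1)$. Optimizing over $\gamma$ proves these upper bounds.

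**Adaptive Upper Bound:** Fix $w>v_{\rm ad}(h)$. Choose $\gamma,c>0$ with

$$\Lambda(\gamma)-\gamma w\le-2c,\qquad\Lambda(\gamma/2)-\gamma w/2\le-h/2-2c.$$

All estimates below are for sufficiently large $P$. Put $\ell=\lceil\sqrt{\ln P}\rceil$, $\Delta=(\ln2)/\gamma$ and $K=\lfloor\log_2P\rfloor-1$. Let $n_k=2^{K-k}$ for $1\le k\le K$, and place the remaining processes in tier $0$. Then $2^{K-k}\le n_k\le3\cdot2^{K-k}$ for all $k$. Tier $k$ will be allowed to run late by $k\Delta$.

*The destination lists.* For every integer $d$, Chernoff bounds at $\gamma$ and $\gamma/2$ give

$$\pi_d:=\Pr(R_\ell>w\ell+d\Delta)\le e^{-2c\ell}\min\{2^{-d},\ e^{-h\ell/2}2^{-d/2}\}.\tag{10}$$

For $0\le k,j\le K$, let

$$U_{kj}=\min\{n_k,\ \lfloor e^{c\ell}n_k\pi_{j-k}\rfloor\}.$$

This will be the number of places above tier $j$ reserved for the slowest members of tier $k$. It is nonincreasing in $j$. By (10), $U_{kj}\le3e^{-c\ell}2^{K-j}$, so $U_{kK}=0$. Put $D_{k0}=0$ and $D_{kj}=U_{k,j-1}-U_{kj}$ for $j\ge1$. The two parts of (10) yield

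$$D_{kj}\le6e^{-c\ell}n_j,\qquad D_{kj}\le\sqrt6\,e^{-(h/2+c)\ell}\sqrt{n_kn_j}.\tag{11}$$

Tier $k$ has $x_k=n_k-U_{k0}$ members without a reservation. Tier $j$ has $y_j=n_j-\sum_kD_{kj}\ge n_j/2$ unreserved places. Both families have the same total $L\ge P/2$.

Under a uniformly random matching of these members to these places, the count $B_{kj}$ is hypergeometric. Its mean is $x_ky_j/L$, and its variance is at most its mean. We can therefore fix a nonnegative integer table $B$ with margins $x$ and $y$ such that

$$\sum_{k,j}\frac{(B_{kj}-x_ky_j/L)^2}{n_kn_j}\le\frac{2(K+1)^2}P.\tag{12}$$

The list of tier $k$ first sends $B_{kj}$ arrivals to each tier $j$, in any order. It then sends $D_{k1}$ arrivals to tier $1$, then $D_{k2}$ to tier $2$, and so on.

*Mixing.* Let $A$ and $A'$ be the orthogonal projections that average within the tiers of two successive rounds. The nonzero singular values of $A'A$ are those of the matrix with entries $(B_{kj}+D_{kj})/\sqrt{n_kn_j}$. The second singular value of $A'A$ equals $\|A'A-J\|$. It is at most the distance from that matrix to any matrix of rank one. Comparing with the entries $x_ky_j/(L\sqrt{n_kn_j})$ and using (11) and (12),

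$$\|A'A-J\|\le(K+1)\Big(\sqrt6\,e^{-(h/2+c)\ell}+\sqrt{2/P}\Big)\le e^{-(h+c)\ell/2}.$$

A window of $\tau=\lfloor(\ln P)/h\rfloor$ iterations contains at least $\lfloor\tau/\ell\rfloor$ projections. They are idempotent, so their product factors into overlapping consecutive pairs. Hence

$$\|M_t-J\|^2\le e^{-(h+c)(\tau-2\ell)}\le e^{-h\tau}.$$

*Waiting.* Let $s_k^{(r)}$ be the time at which tier $k$ starts round $r$, and define the potential $\Psi_r=\max_k(s_k^{(r)}-k\Delta)$. Call a round good if, for all $k$ and $j$, at most $U_{kj}$ members of tier $k$ compute for longer than $w\ell+(j-k)\Delta$. By Markov's inequality, a round is bad with probability at most $(K+1)^2e^{-c\ell}$.

A process sent from tier $k$ to tier $j$ is never among the $U_{kj}$ slowest members of tier $k$. In a good round it thus computes for at most $w\ell+(j-k)\Delta$, and $\Psi_{r+1}\le\Psi_r+w\ell$.

In any round, $\Psi$ increases by at most $K\Delta$ plus the longest computation. The longest computation exceeds $z$ with probability at most $Pe^{\ell\Lambda(\gamma)-\gamma z}$, so this bound on the increase has $L^2$ norm $O(\ln P)$. By Cauchy–Schwarz,

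$$\mathbb E[\Psi_{r+1}-\Psi_r]\le w\ell+O\big((\ln P)^2e^{-c\ell/2}\big)=w\ell+o(1).$$

Finally, $H_{r\ell}\le\Psi_{r+1}+K\Delta$. The cost is at most $w+o(1)$, which completes the proof of Theorem 4.1. ∎

## 5 Analytical Evaluation

We now apply the theory to three settings suggested by [1]: moderate runtime variation, large groups, and heavy-tailed imbalance.

### 5.1 Light-Tailed Runtimes

Suppose that $X$ has an exponential moment and variance $\sigma^2>0$. Substituting $\Lambda(\gamma)=\mu\gamma+\sigma^2\gamma^2/2+O(\gamma^3)$ in Theorem 4.1 gives, as $h\to0$,

$$v_{\rm obl}-\mu\sim\sigma\sqrt{2h},\qquad v_{\rm ad}-\mu\sim\sigma\sqrt h,\qquad v_{\rm wa}-\mu\sim\frac{\sigma^2h}{2\mu}.$$

With free messages, WAGMA-SGD waits only at its periodic barrier, so it has the timing of periodic allreduce. For a period of $\lfloor(\ln P)/h\rfloor$, it pays the first overhead. A sliding barrier delivers updates within the same number of iterations and pays only the third.

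For exponential runtimes with mean one, put $\theta=\sqrt{1-e^{-h}}$. The formulas become

$$v_{\rm obl}-1-\ln v_{\rm obl}=h\quad(v_{\rm obl}>1),\qquad v_{\rm ad}=\frac{1+\theta}{2\theta}\ln\frac{1+\theta}{1-\theta},\qquad v_{\rm wa}=\frac h{1-e^{-h}}.$$

**Table 2.** Optimal limiting time per iteration for exponential runtimes with mean one.

| $h$ | Oblivious | Adaptive | Wait-avoiding |
|---|---|---|---|
| $0.1$ | 1.52 | 1.35 | 1.05 |
| $\ln2$ | 2.68 | 2.13 | 1.39 |
| $\ln8$ | 4.61 | 3.52 | 2.38 |

### 5.2 Large Groups

The choice $S=\sqrt P$ has $\tau=2$ and an unbounded mixing rate, so it needs Theorem 4.2. We consider runtimes $X=g(E)$, where $E$ is a unit exponential and $g\ge0$ is nondecreasing and concave. This covers runtimes with a log-concave tail.

**Corollary 5.1.** *For such runtimes, let $P=S^\tau$ and $S\to\infty$, with $\tau\ge1$ arbitrary. The butterfly has cost $(1+o(1))\,g(\ln S)$. Every oblivious blocking protocol with $\mathbb E\|M_t\|_F^2\le2$ for all windows of length $\tau$ has cost at least $(1-o(1))\,g(\ln S)$.*

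*Proof.* Apply Theorem 4.2 with $\ell=1$, $N=P/2$ and $a=g(\ln S-\ln\ln S)$. Then $p\ge(\ln S)/S$ and $Np^\tau\ge(\ln S)^\tau/2\to\infty$. So the cost is at least $(1-o(1))a$, and this applies to the butterfly too.

For the upper bound, apply (9) to the exponential variables with $\gamma=1-1/\ln S$. Their cost is at most $(1+o(1))\ln S$. Jensen's inequality, first along each path and then in expectation, bounds the cost for $X$ by $g((1+o(1))\ln S)$. Since $g$ is nonnegative, nondecreasing and concave, $g((1+o(1))x)=(1+o(1))g(x)$. ∎

### 5.3 Heavy-Tailed Runtimes

For power-law runtimes, the three limits in Theorem 4.1 are infinite. When every update must reach every process, the advantage of wait avoidance disappears to leading order.

**Theorem 5.2.** *Under Assumption 1, suppose that $c_1x^{-\alpha}\le\Pr(X>x)\le c_2x^{-\alpha}$ for $x\ge1$, where $\alpha>1$ and $c_1>0$. Fix $S\ge2$ and let $P=S^\tau$ with $\tau\to\infty$. The blocking butterfly has cost $\Theta((P\tau)^{1/\alpha}/\tau)$. Its cost is at most $1+O(\tau^{-1/(2\alpha)})$ times that of any protocol whose matrices $M_t$, for windows of length $\tau$, have all entries positive.*

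*Proof.* Put $u=(P\tau)^{1/\alpha}$. Let $Z_T$ be the largest sum of runtimes over cells $(i,t)$, $t\le T$, whose iteration numbers differ pairwise by at least $\tau$. By (1), the butterfly and every competing protocol satisfy $H_T\ge Z_T$.

The largest runtime in a block of $\tau$ iterations has mean $\Theta(u)$. A sum in $Z_T$ uses at most one cell per block, and it can use the largest cell of every other block. Hence $\limsup_T\mathbb EZ_T/T=\Theta(u/\tau)$.

Put $\varepsilon=\tau^{-1/(2\alpha)}$. Call a cell *large* if its runtime exceeds $\varepsilon u$. Call a large cell *crowded* if a butterfly path leads from it to another large cell in fewer than $\tau$ steps. We split the weight of each butterfly path into three parts.

First, the large uncrowded cells on a path are $\tau$-separated. They contribute at most $Z_T$.

Second, each cell has at most $S+\dots+S^{\tau-1}\le P$ descendants within $\tau-1$ steps. The expected weight of all crowded cells in one iteration is therefore at most

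$$P\,\mathbb E[X;\,X>\varepsilon u]\cdot P\Pr(X>\varepsilon u)=O(\varepsilon^{1-2\alpha}u/\tau^2)=O(\varepsilon u/\tau).$$

Third, let $X'=X\mathbf 1\{X\le\varepsilon u\}$ and $\gamma=\ln(\varepsilon u)/(\varepsilon u)$. Convexity gives $e^{\gamma X'}\le1+X'$, and $\ln(\varepsilon u)\ge(\tau\ln S)/\alpha$. By (9) applied to $X'$, the remaining cells contribute at most $(\ln(1+\mu)+\ln S)/\gamma=O(\varepsilon u/\tau)$ per iteration.

The butterfly's cost is thus at most $(1+O(\varepsilon))\limsup_T\mathbb EZ_T/T$. ∎

## 6 Barriers in Context

The completion time of a blocking schedule is a last-passage percolation time. On a regular tree its growth rate is the classical branching random walk speed [7]. Theorem 4.1 shows that this speed is also a lower bound for every oblivious schedule with the corresponding mixing rate, however its paths overlap.

The proof of Theorem 4.2 adapts ideas from statistics and information theory. Arias-Castro et al. [19] study when a planted path can be detected in trees and lattices. Approximating a product law by a mixture is the subject of channel resolvability [20], and the sequential coupling is in the style of Marton [23]. The butterfly itself is analogous to a trellis source code, for which Viterbi and Omura [21] showed that the rate-distortion limit is attainable. The additional ingredient here is (7), which replaces tree or trellis structure by a bound on one Frobenius norm per window. Lemma 4.5 combines the standard expander mixing estimate with a martingale that adaptivity cannot bias.

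## 7 Conclusion

We determined the asymptotically optimal trade-off between waiting and mixing for i.i.d. runtimes, free messages and doubly stochastic averaging. At a fixed mixing rate, splitting a global barrier into groups chosen in advance saves no waiting time in the limit. For light tails and slow mixing, adaptive grouping saves a factor $\sqrt2$ in overhead, and tolerating stale models changes the order of the overhead. The butterfly is asymptotically optimal among oblivious schedules. For power-law runtimes and fixed group size, it is asymptotically optimal among all protocols with the same global delivery time.

These results concern synchronization under a mixing guarantee and are not lower bounds on training loss. They also leave out the benefits that small groups offer in message latency and in averaging over short windows. Including those effects, and allowing correlated runtimes, remain open.
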